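# Self-calibrating Altruistic Vehicles at On-ramps: Sharp Delay Bounds under Multiplicative Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Brown and Horowitz study a highway on-ramp with affine delays, where altruistic vehicles measure delays exactly but know their externalities only up to a factor in $[e_{\rm L},e_{\rm U}]$. They find the best common altruism level. As $e_{\rm U}/e_{\rm L}$ grows, this level can leave almost all of the excess delay of selfish traffic. We keep their interior configurations and their assumption that altruistic vehicles are abundant, and we allow each vehicle its own error factor. We give a level that a vehicle computes from its own measurements, without knowing the on-ramp or any error bound, and that leaves at most a fraction $17-12\sqrt2<3\%$ of the excess delay. No memoryless rule that is independent of the cost coefficients guarantees a smaller fraction when $e_{\rm U}/e_{\rm L}\ge2$. For levels fixed in advance, we find a minimax distribution of levels. As the error range grows, the worst price of anarchy tends to $8/7$ for the best common level and to $16/15$ for the best distribution, while it stays below $1.01$ for the self-calibrated level. Finally, we extend the excess delay guarantee to networks of such links with bounded background flow, when every route is used at both the selfish equilibrium and the optimum.

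## I. Introduction

Drivers who minimize their own delay ignore the delay that they cause to others. In [1], the resulting price of anarchy in routing games with affine delays is shown to be $4/3$. In [2], the same conflict is modeled at a highway on-ramp. There, mainline vehicles either stay *steadfast* and merge with the on-ramp traffic, or *bypass* the merge on a neighboring lane.

A standard remedy is to add the externality to a vehicle's cost, through a toll or through altruism. In [3], routing with partially altruistic users is analyzed. In [4], marginal-cost tolls are made robust to unknown price sensitivities by a geometric-mean scaling. In [5], the value of network information for such tolls is studied. In [6], mixed selfish and altruistic equilibria on networks are treated as variational inequalities.

The closest work is that of Li, Brown and Horowitz [7], who add altruistic vehicles to the model of [2]. They characterize when altruism decreases or minimizes the social delay. They then find the minimax altruism level when the level is a common constant and all vehicles share one error $e\in[e_{\rm L},e_{\rm U}]$. In [8], penetration thresholds are derived for weaving ramps with given heterogeneous preferences. In [9], learning dynamics and unbiased noise in demand estimates are added. To our knowledge, the worst-case guarantee of [7] has not been improved.

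In this work, we improve that guarantee by letting levels vary, and we let errors differ between vehicles. Let $\kappa=e_{\rm U}/e_{\rm L}$ and
$$\rho(k)=\frac{\sqrt k-1}{\sqrt k+1}.$$
As in [7], delays are measured exactly, and one factor multiplies both of a vehicle's externality estimates. The selfish and optimal bypassing shares satisfy $0<\Phi<\Delta<1$, and the altruistic ratio is at least $\Delta$. Unless $\Delta$ is close to $1$, the level of [7] leaves a fraction $\rho(\kappa)^2$ of the selfish excess delay in the worst case. Our results are as follows.

- A self-calibrated level replaces $\rho(\kappa)^2$ by $\rho(\min\{\kappa,2\})^2$. This is optimal among memoryless rules that do not know the cost coefficients (Section III).
- For levels fixed in advance, an optimal distribution needs at most two levels. It strictly improves on [7] in the remaining regime, where $\Delta$ is close to $1$. We derive it from an exact criterion that also covers uncertain configurations and nonlinear monotone delays (Section IV).
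- We compute the exact worst price of anarchy over all these on-ramps, both for the level of [7] and for the optimal distribution (Section V).
- Self-calibration works on networks of any topology, under analogous interiority and abundance assumptions and a bound on the background flow (Section VI).

## II. The Model

We use the model of [7]. Lane 1 carries a unit mass of choosing vehicles, of which a share $x$ bypass. The on-ramp and lane 2 carry fixed flows $n_0,n_2\ge0$ with $n_0+n_2=1$. The delays of steadfast, bypassing, on-ramp and lane 2 vehicles are
$$
\begin{aligned}
J^{\rm s}&=C_1^{\rm t}\mu(1-x+n_0)+C_1^{\rm m}(1-x)n_0=:K^{\rm s}(1-x)+B^{\rm s},\\
J^{\rm b}&=C_2^{\rm t}(\gamma x+n_2)+C_2^{\rm m}xn_2=:K^{\rm b}x+B^{\rm b},\\
J_0&=J^{\rm s},\qquad J_2=C_2^{\rm t}(x+n_2)+C_2^{\rm m}xn_2 .
\end{aligned}
$$
All cost coefficients are nonnegative. A configuration $G$ consists of these coefficients and $(n_0,n_2)$. The social delay is
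$$J_{\rm soc}(x)=(1-x)J^{\rm s}+xJ^{\rm b}+n_0J_0+n_2J_2 .$$
The externalities of the two options are
$$E^{\rm s}=K^{\rm s}(1-x+n_0),\qquad E^{\rm b}=K^{\rm b}x+n_2(C_2^{\rm t}+C_2^{\rm m}n_2).$$
Subtracting the delays gives
$$
\begin{aligned}
E^{\rm s}&=J^{\rm s}+c^{\rm s},& 0\le c^{\rm s}&:=C_1^{\rm m}n_0^2\le n_0K^{\rm s},\\
E^{\rm b}&=J^{\rm b}+c^{\rm b},& 0\le c^{\rm b}&:=C_2^{\rm m}n_2^2\le n_2K^{\rm b}.
\end{aligned}\tag{1}
$$

Let $K=K^{\rm s}+K^{\rm b}>0$, $D=J^{\rm b}-J^{\rm s}$ and $M=E^{\rm s}-E^{\rm b}$, so that $J_{\rm soc}'=D-M$. Let $\Phi$ be the zero of $D$, and let $\Delta$ be the zero of $D-M$. Following [7], we consider the set
$$\mathcal G=\{G:0<\Phi<\Delta<1\}.$$
With $\delta=\Delta-\Phi$ and $J_{\rm opt}=J_{\rm soc}(\Delta)$, Equation (1) gives
$$
\begin{gathered}
2K\delta=c^{\rm s}-c^{\rm b},\qquad D(x)=K(x-\Phi),\qquad M(x)=K(\Delta+\delta-x),\\
J_{\rm soc}(x)=J_{\rm opt}+K(x-\Delta)^2 .
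\end{gathered}\tag{2}
$$

Vehicles are indexed by $v\in[0,1]$. We write $|\cdot|$ for the Lebesgue measure of a set, and all functions of $v$ are measurable. The vehicles in $[0,\alpha]$ are altruistic. Such a vehicle has an error $e_v\in[e_{\rm L},e_{\rm U}]$, where $0<e_{\rm L}<e_{\rm U}$, and estimates $\hat E_v^{j}=e_vE^{j}$ for $j\in\{{\rm s},{\rm b}\}$. With altruism level $\beta_v\ge0$, it perceives the cost $J^j+\beta_v\hat E^j_v$.

We call $\theta_v=\beta_ve_v$ the *effective level*. Selfish vehicles have $\theta_v=0$. At share $y$, the perceived cost of bypassing minus that of staying is
$$
\begin{gathered}
g_v(y)=D(y)-\theta_vM(y)=K(1+\theta_v)\bigl(y-\xi(\theta_v)\bigr),\\
\xi(\theta):=\Delta+\delta\,\frac{\theta-1}{\theta+1}.
\end{gathered}\tag{3}
$$
The function $\xi$, which appears in [7], is increasing and satisfies $\xi(k^{\pm1/2})=\Delta\pm\rho(k)\delta$.

**Definition 1.** A *choice equilibrium* with share $x$ is a set of bypassing vehicles of measure $x$ such that almost every vehicle takes an option of least perceived cost at $x$.

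**Definition 2.** The *residual* of a share $x$ is the fraction of the selfish excess delay that remains:
$$R(x)=\frac{J_{\rm soc}(x)-J_{\rm opt}}{J_{\rm soc}(\Phi)-J_{\rm opt}}=\frac{(x-\Delta)^2}{\delta^2}.$$
The *price of anarchy* (PoA) of a design at $G$ is the supremum of $J_{\rm soc}(x)/J_{\rm opt}$ over all errors, all equilibria and, unless another range is stated, all $\alpha\in[\Delta,1]$.

Let $L(y)=|\{v:g_v(y)<0\}|$ and $U(y)=|\{v:g_v(y)\le0\}|$. The following is a standard threshold argument; compare [7], [8].

**Lemma 1.** *An equilibrium exists if each $\theta_v$ is a continuous function of the share on $[\Phi,1]$. Let $x$ be any equilibrium share, and freeze the effective levels at their values at $x$. Then $x\ge\Phi$, and for $y\in[0,1]$,*
$$x\ge y\iff U(y)\ge y,\qquad x\le y\iff L(y)\le y.\tag{4}$$
*These claims hold for any continuous $D$ and $M$ such that $D$ is strictly increasing, $M$ is nonincreasing and $D(\Phi)=0<M(\Phi)$.*

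*Proof.* A share $x$ is an equilibrium share exactly when $L(x)\le x\le U(x)$. With frozen levels, every $g_v$ is strictly increasing. Hence:

- if $y<x$, then $U(y)\ge L(y)\ge U(x)\ge x>y$;
- if $y>x$, then $L(y)\le U(y)\le L(x)\le x<y$.

This proves (4), and $U(\Phi)=1$ gives $x\ge\Phi$.

For existence, evaluate the levels at $y$ itself. By Fatou's lemma, $U$ is upper semicontinuous and $L$ is lower semicontinuous on $[\Phi,1]$. The closed sets $\{y:U(y)\ge y\}$ and $\{y:L(y)\le y\}$ cover this interval, and they contain $\Phi$ and $1$, respectively. They therefore intersect. ∎

Some vehicles bypass at every equilibrium, so (3) gives $x<\Delta+\delta$. Thus $R(x)<1$ exactly when $x>\Phi$. Applying (4) at $\Phi$ and at $\Delta$ extends Theorem 1 of [7] to arbitrary levels and errors:
$$
\begin{aligned}
R(x)<1&\iff|\{\theta_v>0\}|>\Phi,\\
R(x)=0&\iff|\{\theta_v>1\}|\le\Delta\le|\{\theta_v\ge1\}| .
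\end{aligned}\tag{5}
$$

We next state the benchmark. Let $\mathcal G_1=\{G\in\mathcal G:1-\Delta<\rho(\kappa)\delta\}$ and $\mathcal G_2=\mathcal G\setminus\mathcal G_1$. In our notation, Theorem 2 of [7] says that, under a common error, the PoA is minimized over common constant levels by
$$\beta^*=\frac{1}{\sqrt{e_{\rm L}e_{\rm U}}}\ \text{ on }\mathcal G_2,\qquad \beta^*=\frac1{e_{\rm L}}\cdot\frac{\delta-(1-\Delta)}{\delta+(1-\Delta)}\ \text{ on }\mathcal G_1 .$$
By (3) and (4), raising effective levels cannot lower $x$, so constant errors are the worst case for any fixed levels. For a common level, a constant error and $\alpha\ge\Delta$, the equilibrium share is $\min\{\alpha,\xi(\beta e)\}$. Substituting $\beta^*$, the worst value of $|x-\Delta|$ is
$$r_{\rm com}=\min\{\rho(\kappa)\delta,\ 1-\Delta\}.\tag{6}$$

## III. When altruism levels follow the measurements

An exactly measured delay constrains the true externality, and so it carries information about the error.

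**Lemma 2.** *For $G\in\mathcal G$ and $x\in[\Phi,1]$, we have $0<J^{\rm b}\le E^{\rm b}\le2J^{\rm b}$.*

*Proof.* By (1) and (2), $n_0K^{\rm s}\ge c^{\rm s}>c^{\rm b}\ge0$. Hence
$$J^{\rm b}(x)\ge J^{\rm b}(\Phi)=J^{\rm s}(\Phi)\ge K^{\rm s}(1-\Phi)>0 .$$
Since $J^{\rm s}\le J^{\rm b}$ on $[\Phi,1]$,
$$c^{\rm b}\le xc^{\rm b}+(1-x)c^{\rm s}\le n_2K^{\rm b}x+n_0K^{\rm s}(1-x)\le n_2J^{\rm b}+n_0J^{\rm s}\le J^{\rm b}.$$
The claim follows from $E^{\rm b}=J^{\rm b}+c^{\rm b}$. ∎

When $J^{\rm b}\ge J^{\rm s}$, let vehicle $v$ compute $m_v=\hat E^{\rm b}_v/J^{\rm b}$ and use the *self-calibrated level*
$$\beta_v=\Bigl(\max\{e_{\rm L},m_v/2\}\cdot\min\{e_{\rm U},m_v\}\Bigr)^{-1/2}.\tag{7}$$
This applies the geometric mean of [4], [7] to a narrower interval. When $J^{\rm b}<J^{\rm s}$, every level leads to bypassing, and we set $\beta_v=1$.

In this section we also allow $e_{\rm L}=0$ and $e_{\rm U}=\infty$, so that $\kappa=\infty$ and the errors are arbitrary positive numbers. Then (7) reads $\beta_v=\sqrt2J^{\rm b}/\hat E^{\rm b}_v$, and a vehicle prefers to bypass when
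$$\frac{J^{\rm b}-J^{\rm s}}{J^{\rm b}}<\sqrt2\;\frac{\hat E_v^{\rm s}-\hat E_v^{\rm b}}{\hat E_v^{\rm b}} .$$

**Theorem 1.** *Let $G\in\mathcal G$, and let the altruistic vehicles use (7). For every assignment of errors, an equilibrium exists, and every equilibrium has the following properties.*

- *The social delay is below $J_{\rm soc}(\Phi)$ if and only if $\alpha>\Phi$.*
- *If $\alpha\ge\Delta$, then $R(x)\le\rho(\min\{\kappa,2\})^2\le17-12\sqrt2$.*

*Proof.* By Lemma 2, the levels (7) are positive and continuous on $[\Phi,1]$. Existence follows from Lemma 1, and the first property follows from (5).

Let $k=\min\{\kappa,2\}$ and $r=\rho(k)\delta$. At an equilibrium we have $x\ge\Phi$, so Lemma 2 gives $m_v/2\le e_v\le m_v$. Thus $e_v$ lies between the two factors in (7), and the ratio of these factors is at most $k$. Every altruistic vehicle therefore has
$$k^{-1/2}\le\theta_v\le k^{1/2},\qquad\text{that is,}\qquad |\xi(\theta_v)-\Delta|\le r .$$
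No vehicle is willing to bypass at a share above $\Delta+r$, so $x\le\Delta+r$. Also $U(\Delta-r)\ge\alpha\ge\Delta-r$, so $x\ge\Delta-r$ by (4). Finally, $\rho(2)^2=17-12\sqrt2$. ∎

By (6), Theorem 1 strictly improves the PoA of [7] at every $G\in\mathcal G_2$ once $\kappa>2$. For $\kappa=9$, the worst residual falls from $25\%$ to less than $2.95\%$.

We now show that the constant cannot be improved, even by vehicles that randomize and observe every flow and every delay.

**Definition 3.** A *memoryless rule* assigns to each observation
$$o=(\alpha,n_0,n_2,x,J^{\rm s},J^{\rm b},J_0,J_2,\hat E^{\rm s},\hat E^{\rm b})$$
a nonempty closed interval $P(o)\subseteq[0,1]$ of admissible bypassing probabilities. The rule may depend on $e_{\rm L}$ and $e_{\rm U}$, but not on the cost coefficients. For each configuration and error, the map $x\mapsto P(o(x))$ must have a closed graph. When $\alpha=1$ and the error is common, $x$ is an equilibrium if $x\in P(o(x))$.

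The level (7) defines such a rule, with $P=[0,1]$ at ties.

**Theorem 2.** *For every memoryless rule and every $k$ with $1<k<\min\{\kappa,2\}$, there are $G\in\mathcal G$, an admissible common error, and an equilibrium with $\alpha=1$ such that $R(x)\ge\rho(k)^2$.*

*Proof.* We construct two on-ramps that cannot be distinguished at $x=1/2$. Let $n_0=n_2=1/2$ and $\mu=\gamma=1$. For either option, any delay $J$ and externality $E\in[J,2J]$ at $x=1/2$ are realized by
$$C^{\rm t}=2J-E,\qquad C^{\rm m}=4(E-J).$$
The slope of that option is then $E$. Moreover, $J_0=J^{\rm s}$ and $J_2=J^{\rm b}$. For small $\varepsilon>0$, prescribe the following values at $x=1/2$.

| | $J^{\rm s}$ | $J^{\rm b}$ | $E^{\rm s}$ | $E^{\rm b}$ | error |
|---|---|---|---|---|---|
| $G_+$ | $1-\varepsilon$ | $1$ | $1+\varepsilon/\sqrt k$ | $1$ | $ke$ |
| $G_-$ | $1-\varepsilon$ | $1$ | $k+\varepsilon\sqrt k$ | $k$ | $e$ |

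These values are realizable because $k<2$. We can choose $e$ so that both errors are admissible because $k<\kappa$. The two on-ramps give the same observation $o^*$ at $x=1/2$.

With $D$ and $M$ evaluated at $1/2$, Equation (2) gives
$$\Phi=\frac12-\frac DK,\qquad \delta=\frac{D+M}{2K},\qquad \frac12-\Delta=\frac{D-M}{2K}.$$
Here $K\ge2$, $D=\varepsilon$, and $M=\varepsilon k^{\mp1/2}$ in $G_\pm$. Both configurations thus lie in $\mathcal G$ for small $\varepsilon$, and $1/2=\Delta\pm\rho(k)\delta$ in $G_\pm$. At least one of the following cases holds.

- Case (a): $\max P(o^*)\ge1/2$. In $G_+$, the closed sets $\{x:\max P(o(x))\ge x\}$ and $\{x:\min P(o(x))\le x\}$ cover $[1/2,1]$. They contain $1/2$ and $1$, respectively, so they meet in this interval. This gives an equilibrium $x\ge\Delta+\rho(k)\delta$.
- Case (b): $\min P(o^*)\le1/2$. The same argument on $[0,1/2]$ gives an equilibrium $x\le\Delta-\rho(k)\delta$ in $G_-$.

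In both cases, $R(x)\ge\rho(k)^2$. ∎

The minimax residual over memoryless rules is therefore exactly $\rho(\min\{\kappa,2\})^2$. The limits on information in Definition 3 are needed for this lower bound. By (1), a vehicle could recover $e_v$ if it knew $c^{\rm b}$, or if it compared readings at two different shares with the same configuration and error.

## IV. When altruism levels are fixed in advance

We now require, as in [7], that levels be assigned before any measurement, but we let them differ. A *profile* is a measurable function $\pi:[0,1]\to[0,\infty)$, and altruistic vehicle $v$ receives the level $\pi(v/\alpha)$. The distribution of levels within the altruistic fleet thus does not depend on $\alpha$.

We first treat a more general problem. A *scenario* $\omega$ consists of a positive function $J_{\rm soc}$ on $[0,1]$, continuous functions $D$ and $M$ with $J_{\rm soc}'=D-M$, and an altruistic ratio $\alpha$. We require that:

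- $D$ is strictly increasing and $M$ is nonincreasing;
- $D$ and $D-M$ have zeros $\Phi$ and $\Delta$ with $0<\Phi<\Delta<1$;
- $\Delta\le\alpha\le1$.

The functions need not be affine. For a target $\lambda\ge1$, let
$$[l_\omega,h_\omega]=\{x\in[0,1]:J_{\rm soc}(x)\le\lambda J_{\rm opt}\},$$
and let $t_\omega=D/M$ wherever $M>0$. An ordered pair $(\omega,\omega')$ *conflicts* if $l_\omega>\Phi_\omega$, $M_{\omega'}(h_{\omega'})>0$, and
$$\kappa\,t_\omega(l_\omega)>t_{\omega'}(h_{\omega'}),\qquad \frac{l_\omega}{\alpha_\omega}>\frac{h_{\omega'}}{\alpha_{\omega'}}.\tag{8}$$

**Theorem 3.** *Let $\Omega$ be any set of scenarios. Some profile guarantees $J_{\rm soc}\le\lambda J_{\rm opt}$ at equilibrium, for all scenarios in $\Omega$ and all errors, if and only if no pair in $\Omega$ conflicts. In that case, with $\sup\emptyset=0$, one such profile is*
$$\pi(u)=\sup\{t_\omega(l_\omega)/e_{\rm L}:\ \omega\in\Omega,\ l_\omega>\Phi_\omega,\ l_\omega/\alpha_\omega>u\}.$$

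*Proof.* We apply Lemma 1 in each scenario. If $l_\omega\le\Phi_\omega$, then $x\ge l_\omega$ always holds. Otherwise $0<t_\omega(l_\omega)\le1$, and $g_v(l_\omega)\le0$ means $\theta_v\ge t_\omega(l_\omega)$. So $x\ge l_\omega$ holds for all errors exactly when
$$|\{\pi\ge t_\omega(l_\omega)/e_{\rm L}\}|\ge l_\omega/\alpha_\omega.\tag{9}$$
If $M_\omega(h_\omega)\le0$, then every $g_v(h_\omega)$ is positive, and $x\le h_\omega$ always holds. Otherwise, $x\le h_\omega$ holds for all errors exactly when
$$|\{\pi>t_\omega(h_\omega)/e_{\rm U}\}|\le h_\omega/\alpha_\omega.\tag{10}$$

Suppose that $(\omega,\omega')$ conflicts. By the first inequality in (8), the set in (9) for $\omega$ is contained in the set in (10) for $\omega'$. By the second, the two conditions cannot both hold.

Suppose that no pair conflicts. The stated profile is nonincreasing and bounded by $1/e_{\rm L}$, and it satisfies (9) by construction. Take $\omega'$ with $M_{\omega'}(h_{\omega'})>0$, and take $u$ with $\pi(u)>t_{\omega'}(h_{\omega'})/e_{\rm U}$. Then some $\omega$ with $l_\omega>\Phi_\omega$ and $l_\omega/\alpha_\omega>u$ satisfies the first inequality in (8). The second must fail, so $u<h_{\omega'}/\alpha_{\omega'}$. This proves (10). ∎

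For a known affine on-ramp, the criterion has a closed-form solution.

**Theorem 4.** *Let $G\in\mathcal G$, and let $\alpha$ range over $[\alpha_{\rm L},\alpha_{\rm U}]\subseteq[\Delta,1]$. The least PoA over all profiles is $1+Kr_*^2/J_{\rm opt}$, where*
$$r_*=\min\{\rho(\kappa)\delta,\ q\},\qquad q=\Delta\,\frac{\alpha_{\rm U}-\alpha_{\rm L}}{\alpha_{\rm U}+\alpha_{\rm L}} .$$

- *If $\rho(\kappa)\delta\le q$, the common level $1/\sqrt{e_{\rm L}e_{\rm U}}$ is optimal.*
- *Otherwise, it is optimal to give the level $1/e_{\rm L}$ to a fraction $p=2\Delta/(\alpha_{\rm L}+\alpha_{\rm U})$ of the altruistic vehicles, and the level $1/e_{\rm U}$ to the rest.*

*Proof.* The common level gives $\theta_v\in[\kappa^{-1/2},\kappa^{1/2}]$ for altruistic vehicles. Hence $|x-\Delta|\le\rho(\kappa)\delta$, as in Theorem 1.

For the second profile, note that $p\le1$, $p\alpha_{\rm L}=\Delta-q$ and $p\alpha_{\rm U}=\Delta+q$. A mass $p\alpha$ of vehicles have $\xi(\theta_v)\ge\Delta$, and all others have $\xi(\theta_v)\le\Delta$. Therefore
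$$U(\Delta-q)\ge p\alpha\ge\Delta-q,\qquad L(\Delta+q)\le p\alpha\le\Delta+q,$$
and (4) gives $|x-\Delta|\le q$.

For the lower bound, let $0\le r<r_*$ and $\lambda=1+Kr^2/J_{\rm opt}$. Then $l=\Delta-r>\Phi$, $h=\Delta+r$ and $M(h)>0$. Moreover,
$$t(h)=\frac1{t(l)}=\frac{\delta+r}{\delta-r}<\sqrt\kappa .$$
The inequality $r<q$ is equivalent to $l/\alpha_{\rm L}>h/\alpha_{\rm U}$. The scenarios with ratios $\alpha_{\rm L}$ and $\alpha_{\rm U}$ therefore conflict, and by Theorem 3 no profile achieves $\lambda$. ∎

For the range $[\Delta,1]$ of [7], Theorem 4 replaces (6) by
$$r_*=\min\Bigl\{\rho(\kappa)\delta,\ \frac{\Delta(1-\Delta)}{1+\Delta}\Bigr\}.\tag{11}$$
At every $G\in\mathcal G_1$, this multiplies the worst excess delay of [7] by $\Delta^2/(1+\Delta)^2<1/4$. If $\alpha\ge\Delta$ is known, two levels achieve the exact optimum for all admissible errors.

The two designs parallel the price and quantity instruments of Weitzman [10]. The first fixes a weight on the externality, and the second acts as a quota.

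## V. When the on-ramp is least favorable

We now compare the designs over all of $\mathcal G$. Let
$$w=\Delta/\delta>1,\qquad z=(1-\Delta)/\delta,\qquad W=\max\{w+1,4\}.$$

**Lemma 3.** *Every $G\in\mathcal G$ satisfies $J_{\rm opt}\ge K\delta^2(3+Wz)$. For each $\delta\in(0,1/3)$, equality holds for some $G_\delta\in\mathcal G$ with $\Phi=2\delta$ and $\Delta=3\delta$.*

*Proof.* Let $S=K^{\rm s}+B^{\rm s}$. By (1) and (2), $S\ge n_0S\ge c^{\rm s}\ge2K\delta$. Also $S=K\Phi+B^{\rm b}\ge K\Phi$. Hence
$$J_{\rm soc}(0)\ge S+n_0S\ge K\bigl(\max\{\Phi,2\delta\}+2\delta\bigr)=K\delta W .$$
Since $J_{\rm opt}=J_{\rm soc}(0)-K\Delta^2$ and $1/\delta=w+z$,
$$\frac{J_{\rm opt}}{K\delta^2}\ge Wz+w(W-w).$$
The last term is $w(4-w)$ for $1<w\le3$, and it is $w$ for $w\ge3$. In both cases it is at least $3$.

For $G_\delta$, take $n_0=\mu=\gamma=1$, $C_1^{\rm t}=C_2^{\rm m}=0$, $C_1^{\rm m}=2\delta$ and $C_2^{\rm t}=1-2\delta$. Then $K=1$, $\Phi=2\delta$, $\Delta=3\delta$ and $J_{\rm soc}(0)=4\delta$, so equality holds. ∎

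**Theorem 5.** *Let $\rho=\rho(\kappa)$. The supremum of the PoA over $G\in\mathcal G$ is as follows. The first three rows are exact, and the last is an upper bound.*

| Design | Supremum of the PoA | As $\kappa\to\infty$ |
|---|---|---|
| Selfish vehicles | $4/3$ | $4/3$ |
| Best common level for $G$ [7] | $1+\dfrac{\rho^2}{3+4\rho}$ | $8/7$ |
| Best profile for $G$ | $1+\dfrac{\rho^2(3-\rho)}{9+21\rho}$ | $16/15$ |
| Self-calibrated level (7) | $\le1+\dfrac{\rho(\min\{\kappa,2\})^2}{3}$ | $<1.01$ |

*Proof.* Write the worst value of $|x-\Delta|$ as $s\delta$. By Lemma 3,
$${\rm PoA}-1\le\frac{s^2}{3+Wz},$$
with equality at every $G_\delta$.

- Case (a): selfish vehicles. Here $s=1$, which gives the bound $4/3$ familiar from [1]. It is approached by $G_\delta$ as $\delta\to1/3$.
- Case (b): the best common level. By (6), $s=\min\{\rho,z\}$. Thus ${\rm PoA}-1\le s^2/(3+4s)\le\rho^2/(3+4\rho)$. Equality holds at $G_\delta$ with $\delta=1/(3+\rho)$.
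- Case (c): the best profile. By (11), $s=\min\{\rho,\,wz/(2w+z)\}$, so $z\ge2sw/(w-s)$. The function $wW/(w-s)$ decreases in $w$ on $(1,3]$. It increases on $[3,\infty)$, where its derivative has the sign of $w^2-2sw-s>0$. Hence $Wz\ge24s/(3-s)$, and
$${\rm PoA}-1\le s(3-s)\cdot\frac{s}{9+21s}.$$
Both factors increase on $[0,1]$, so we may replace $s$ by $\rho$. Equality holds at $G_\delta$ with $\delta=(3-\rho)/(9+3\rho)$.
- Case (d): the self-calibrated level. Theorem 1 gives $s\le\rho(\min\{\kappa,2\})$, and $(17-12\sqrt2)/3<0.01$. ∎

## VI. When vehicles choose routes in a network

Consider finitely many links. Link $i$ carries a flow $x_i$ of choosing vehicles and a fixed background flow $n_i>0$. Their respective delays are
$$J_i=C_i^{\rm t}(\gamma_ix_i+n_i)+C_i^{\rm m}x_in_i,\qquad J_i^0=C_i^{\rm t}(x_i+n_i)+C_i^{\rm m}x_in_i .$$
The coefficients are nonnegative, and $J_i$ has slope $K_i>0$. Both options of Section II have this form when $n_0,n_2>0$.

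The social delay is $J_{\rm soc}=\sum_i(x_iJ_i+n_iJ_i^0)$. Its partial derivatives are $J_i+E_i$, where
$$E_i=J_i+c_i>0,\qquad 0\le c_i:=C_i^{\rm m}n_i^2\le n_iK_i .$$

There are finitely many classes of vehicles. Each class has a selfish demand, an altruistic demand and a set of routes, which are arbitrary subsets of links. Costs add along routes. Altruistic vehicle $v$ observes $\hat E_{v,i}=e_vE_i$, with arbitrary $e_v>0$. Let $\mathbf\Phi$ and $\mathbf\Delta$ be the link flows at the all-selfish equilibrium and at the optimum. We assume the following.

- (A1) There are a known nonempty set $Q$ of links and a known $\nu>0$ such that $\sum_{i\in Q}n_i\le\nu\sum_{i\in Q}x_i$ for every feasible flow.
- (A2) Each of $\mathbf\Phi$ and $\mathbf\Delta$ arises from an assignment that uses every route of every class.
- (A3) When every altruistic vehicle has effective level $1$, some equilibrium has link flows $\mathbf\Delta$.

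At a single on-ramp in $\mathcal G$, (A1) holds with $\nu=1$, (A2) holds, and (A3) means $\alpha\ge\Delta$. In any network, (A3) holds if all choosing vehicles are altruistic.

**Theorem 6.** *Assume (A1)–(A3), and let each altruistic vehicle use the level*
$$\beta_v=\sqrt{1+\nu}\ \max_{i\in Q}\ J_i/\hat E_{v,i}.$$
*For every assignment of positive errors, an equilibrium exists, and every equilibrium link flow $\mathbf x$ satisfies*
$$J_{\rm soc}(\mathbf x)-J_{\rm opt}\le\rho(1+\nu)^2\bigl(J_{\rm soc}(\mathbf\Phi)-J_{\rm opt}\bigr).$$

*Proof.* The errors cancel, so all altruistic vehicles have the effective level $\theta=\eta\sqrt{1+\nu}$, where $\eta=\max_{i\in Q}J_i/E_i\le1$. This level is continuous in the flow. Equilibria are therefore the solutions of a continuous variational inequality on a compact convex set, and such a solution exists (see [6, Proposition 1]).

For $i\in Q$, we have $x_ic_i\le n_iK_ix_i\le n_iJ_i$. Hence $x_iE_i\le(x_i+n_i)J_i$, and so $x_i\le\eta(x_i+n_i)$. Summing over $Q$ and using (A1) gives $\eta\ge1/(1+\nu)$. With $\tau=\theta/(1+\theta)$, it follows that
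$$|2\tau-1|=\frac{|\theta-1|}{\theta+1}\le\rho(1+\nu).\tag{12}$$

Up to a positive factor, altruistic vehicles perceive the link costs $\mathbf J+\tau\mathbf c$. Let $\mathbf a$ and $\mathbf a^*$ be the altruistic link flows at $\mathbf x$ and at the equilibrium in (A3). Adding the selfish and altruistic equilibrium conditions at each of the two equilibria gives
$$
\begin{aligned}
\mathbf J(\mathbf x)\cdot(\mathbf x-\mathbf\Delta)+\tau\,\mathbf c\cdot(\mathbf a-\mathbf a^*)&\le0,\\
\mathbf J(\mathbf\Delta)\cdot(\mathbf\Delta-\mathbf x)+\tfrac12\,\mathbf c\cdot(\mathbf a^*-\mathbf a)&\le0 .
\end{aligned}
$$
As in the standard comparison of proximal points with different parameters, we add $2\tau$ times the second inequality to the first. The altruistic flows cancel. With $\|\mathbf d\|^2=\sum_iK_id_i^2$, we obtain
$$\|\mathbf x-\mathbf\Delta\|^2\le(2\tau-1)\,\mathbf J(\mathbf\Delta)\cdot(\mathbf x-\mathbf\Delta).\tag{13}$$

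By (A2), both $\mathbf J(\mathbf\Phi)$ and $\nabla J_{\rm soc}(\mathbf\Delta)$ are orthogonal to every difference of feasible link flows. The first fact lets us replace $\mathbf J(\mathbf\Delta)$ in (13) by $\mathbf J(\mathbf\Delta)-\mathbf J(\mathbf\Phi)$. The Cauchy–Schwarz inequality and (12) then give
$$\|\mathbf x-\mathbf\Delta\|\le\rho(1+\nu)\,\|\mathbf\Phi-\mathbf\Delta\| .$$
The second fact gives $J_{\rm soc}(\mathbf y)-J_{\rm opt}=\|\mathbf y-\mathbf\Delta\|^2$ for every feasible $\mathbf y$. Squaring completes the proof. ∎

For $\nu=1$, the constant is again $17-12\sqrt2$, whatever the size and topology of the network. The two-link examples in Theorem 2 show that it is sharp.

## VII. Conclusion

In the on-ramp model of [7], with abundant altruistic vehicles, self-calibration removes more than $97\%$ of the selfish excess delay under arbitrary multiplicative errors. This guarantee is optimal among memoryless rules that do not know the cost coefficients. We also found a minimax distribution of fixed levels, and we extended self-calibration to networks satisfying (A1)–(A3).

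Self-calibration relies on the affine delay structure and on a single error factor per vehicle. We proved its optimality for the residual, and we do not claim that the PoA bound of $1.01$ is the best possible. Errors that differ between options, and networks with unused routes, remain open.
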